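# Distributed Kernel Regression: How Many Examples Does an Agent Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative training, agents with overlapping training sets fit kernel estimates that must agree on shared examples. We ask how small the training sets can be if the network is to match the accuracy of a centralized learner. For Sobolev kernels of smoothness $s$ and a periodic grid in dimension $d$, we determine up to constants the least risk attainable with $k$ examples per agent, for every $k$. When $s>d$, exactly $\lceil s/2\rceil+1$ examples per agent are necessary and sufficient for the minimax rate. When $s<d$, the number must grow as an explicit power of the sample size, with a second transition at $s=3d/4$. For random inputs too, a bounded number suffices if and only if $s\ge d$.

## I. Introduction

A node in a sensor network can store and process only a few measurements, however large the network is. Predd, Kulkarni and Poor [1] proposed a kernel method suited to such nodes. Each agent sees a subset of the training data, fits its own regularized estimate, and exchanges fitted values with agents that see some of the same examples. They observed that an agent's estimate is confined to the span of its own kernel functions, and they proved that the centralized estimate is recovered when shared examples connect the agents and span a common space. For a strictly positive definite kernel, this condition forces every agent to hold all the data.

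The network as a whole might nevertheless estimate the field well, with each agent accurate at its own inputs. Suppose that we may assign examples to agents and choose their regularization parameters as we please. *How many examples must an agent be allowed to hold for the network's fitted values to converge at the centralized rate?*

In this paper, we answer this question for periodic Sobolev kernels. The effective dimension of the problem, $n^{d/(2s+d)}$, would be a natural guess. The answer is always smaller by a power of $n$, and it is a constant precisely when $s\ge d$. The algorithm of [1] is used without modification.

### A. Related Work

Collaborative training was introduced for sensor networks in [2], generalized in [1], and developed further in [3], [4]. We know of no earlier characterization of its risk in terms of the size of the agents.

The closest sharp result concerns divide-and-conquer regression, in which local estimates are averaged [5]. For an equispaced periodic design with $d=1$, Shang and Cheng [6] proved that order $n^{1/(2s+1)}$ examples per machine are necessary and sufficient for the minimax rate. Further rounds of communication relax the sufficient conditions known for random designs, but local samples still grow polynomially [7]. Park, Hong and Hwang [8] obtain nearly minimax rates by exchanging predictions. In our setting, their theorem has each agent fit order $n^{2s/(2s+d)}\log^3 n$ public inputs. These methods deliver a global estimate to a single site, whereas the estimate studied here stays spread over the network.

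The collaborative estimator is related to Laplacian smoothing on graphs [9], [10]. The change of behavior at $d=4$ found there comes from the same type of variance sum as our case $4\beta=d$ below. Szabó and Zhu [11] obtain minimax rates for Vecchia approximations of Gaussian processes, using conditioning sets of bounded size at many scales. Our ensembles also use polynomial reproduction at many scales, and we borrow multilevel decompositions from numerical analysis [12]. A Vecchia approximation, however, multiplies *conditional* densities. Collaborative training corresponds to a weighted product of *marginal* densities, so every agent penalizes the smooth part of the signal again. This is the source of our thresholds.

### B. Organization

Section II fixes notation and proves three lemmas on the penalty applied by a single agent. Section III states the results, proves a lower bound for all ensembles, and constructs ensembles that attain it. Section IV discusses extensions and limitations.

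## II. Preliminaries

### A. Sobolev Kernels

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$. For $\xi\in\mathbb Z^d$, let $e_\xi(x)=e^{2\pi \mathrm i\xi\cdot x}$, let $|\xi|$ be the maximum norm, and put $\langle\xi\rangle=1+|\xi|$ and $B_R=\{\xi:|\xi|\le R\}$. Fix $s>d/2$ and a kernel
$$K(x,x')=\sum_\xi\kappa_\xi e_\xi(x-x'),\qquad \kappa_\xi=\kappa_{-\xi}\asymp\langle\xi\rangle^{-2s}.$$
Its reproducing kernel Hilbert space $\mathcal H_K$ has norm $\|f\|_{\mathcal H_K}^2=\sum_\xi|\hat f(\xi)|^2/\kappa_\xi$. We write
$$\nu=s-d/2,\qquad N=n^{d/(2s+d)}.$$
The periodized Matérn kernel with parameter $\nu$ is an example. The classical minimax rate for the unit ball of $\mathcal H_K$ is $n^{-2s/(2s+d)}=N/n$.

Throughout, $n$ is sufficiently large. Constants in $\lesssim$ and $\asymp$ depend only on $d$, $s$, $K$, the noise variance and the bounds on the input density. "Dyadic" means a power of two.

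### B. The Collaborative Estimator

Let $(x_j,y_j)_{j=1}^n$ be examples with distinct inputs. An *ensemble* is a list of sets $S_1,\dots,S_m\subseteq\{x_1,\dots,x_n\}$ with weights $\lambda_i>0$. The algorithm of [1] starts from $\mathbf z=\mathbf y$ and $f_i=0$, and visits the agents cyclically. Agent $i$ replaces $f_i$ by the minimizer of
$$\sum_{x_j\in S_i}(f(x_j)-z_j)^2+\lambda_i\|f-f_i\|^2_{\mathcal H_K},$$
and then sets $z_j=f_i(x_j)$ for $x_j\in S_i$. By [1, Theorem 3], the iterates converge to the solution of
$$\min\ \|\mathbf z-\mathbf y\|_2^2+\sum_i\lambda_i\|f_i\|^2_{\mathcal H_K}\quad\text{subject to } f_i(x_j)=z_j\ \text{ for } x_j\in S_i.\tag{1}$$

For a finite set $S$ with kernel matrix $K_S$, define the *local norm*
$$\|v\|_S^2=v^*K_S^{-1}v=\min\{\|f\|^2_{\mathcal H_K}:f=v\text{ on }S\}.$$
Eliminating the $f_i$ from (1) gives
$$\mathbf z=A\mathbf y,\qquad A=(I+L)^{-1},\qquad L=\sum_i\lambda_iK_{S_i}^{-1},$$
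where each inverse is padded with zeros. In particular, $0\preceq A\preceq I$.

### C. Local Norms

An *exponential sum on $S$* is a function $T(\xi)=\sum_{x\in S}c_xe_\xi(x)$. Put $\|T\|_*^2=\sum_\xi\kappa_\xi|T(\xi)|^2$. By duality,
$$\|v\|_S=\max_{c\neq0}\frac{|\sum_xc_xv(x)|}{\|T\|_*},\qquad\text{so}\qquad\|e_\xi\|_S=\max_{T\ne0}\frac{|T(\xi)|}{\|T\|_*}.\tag{2}$$
For a fixed $p\ge1$ and $r\le1/2$, summing over dyadic shells gives
$$\sum_\zeta\kappa_\zeta\min(1,r|\zeta|)^{2p}\lesssim\begin{cases}r^{2p},&p<\nu,\\ r^{2p}\log(1/r),&p=\nu,\\ r^{2\nu},&p>\nu.\end{cases}\tag{3}$$

The first lemma limits the total penalty that an agent can apply across frequencies. Let $a_R(S)$ be the average of $\|e_\xi\|_S^2$ over $\xi\in B_R$.

**Lemma 1.** *For every finite $S$, $\ \sum_{R\ge1\text{ dyadic}}R^{-2\nu}a_R(S)\lesssim|S|$.*

*Proof.* The coefficient of $\|e_\xi\|_S^2$ on the left is $\sum_{R\ge|\xi|}R^{-2\nu}/|B_R|\lesssim\kappa_\xi$. Moreover, $\sum_\xi\kappa_\xi\|e_\xi\|_S^2=\operatorname{tr}(K_S^{-1}K_S)=|S|$. ∎

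Very small agents obey a stronger bound, wherever their inputs lie. Its proof adapts the ideas behind Kergin interpolation [13] and Turán's lemma [14].

**Lemma 2.** *If $|S|\le k\le\nu+1$, then $\|e_\xi\|_S^2\lesssim\langle\xi\rangle^{2(k-1)}$. If $k=\nu+1$, the right side may be divided by $\log(1+\langle\xi\rangle)$.*

*Proof.* We first claim that on any $k$ points, $e_\omega$ agrees with some $\sum_{|\alpha|\le k-1}\gamma_\alpha e_\alpha$ satisfying $\sum|\gamma_\alpha|\le(1+2\|\omega\|_1)^{k-1}$. For $k=1$, take a constant. For $k>1$, translate the last point to the origin. Telescoping along a shortest lattice path from $0$ to $\omega$ gives
$$e_\omega=1+\sum_{a=1}^{\|\omega\|_1}(e_{\delta_a}-1)e_{\omega_a},$$
where the $\delta_a$ are signed unit vectors and $\|\omega_a\|_1\le\|\omega\|_1$. Replace each $e_{\omega_a}$ by its interpolant on the first $k-1$ points. Equality still holds at the origin, where every factor $e_{\delta_a}-1$ vanishes. The claim follows by induction.

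Let $T$ be an exponential sum on $S$, and let $1\le R\le\langle\xi\rangle$ be dyadic. Write $\xi=\xi_0+R\omega$ with $\xi_0\in\{0,\dots,R-1\}^d$. The claim, applied to the points $Rx$ for $x\in S$, gives $T(\xi)=\sum_\alpha\gamma_\alpha T(\xi_0+R\alpha)$. Hence
$$|T(\xi)|\lesssim(\langle\xi\rangle/R)^{k-1}\max_{B_{kR}}|T|.\tag{4}$$

Next, for any $\zeta$, the polynomial $\prod_{x\in S}(1-w/e_\zeta(x))$ in $w$ vanishes at every $e_\zeta(x)$. Its constant term is one, and its coefficients have absolute sum at most $2^k$. Therefore $|T(\xi')|\le2^k\max_{1\le a\le k}|T(\xi'+a\zeta)|$ for all $\xi'$. Squaring and averaging over $\zeta\in B_R$ gives
$$\max_{B_{kR}}|T|^2\lesssim R^{-d}\sum_{B_{2kR}}|T|^2.$$
Together with (4), this yields
$$R^{2(k-1-\nu)}\,\frac{|T(\xi)|^2}{\langle\xi\rangle^{2(k-1)}}\lesssim R^{-2s}\sum_{B_{2kR}}|T|^2.$$
Sum over dyadic $R\le\langle\xi\rangle$. The right sides add up to $O(\|T\|_*^2)$, so both assertions follow from (2). ∎

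**Lemma 3.** *If $S$ lies in a cube of side $\ell\le 1$, then $\|e_\xi\|_S^2\lesssim\langle\xi\rangle^{2\nu}+\ell^d\langle\xi\rangle^{2s}$. If $|S|\lesssim1$ and the points of $S$ are at distance $\gtrsim r$ from each other, then $\|K_S^{-1}\|\lesssim r^{-2\nu}$.*

*Proof.* Put $\delta=\max(\ell,1/\langle\xi\rangle)$. Choose a rescaled smooth bump $\chi$ equal to one on $S$, with $\|\chi\|_{L^2}^2\lesssim\delta^d$ and $\|\chi\|_{\mathcal H_K}^2\lesssim\delta^{d-2s}$. (Take $\chi\equiv1$ if $\delta>1/4$.) Since $\langle\xi+\zeta\rangle^{2s}\lesssim\langle\xi\rangle^{2s}+\langle\zeta\rangle^{2s}$, we have $\|\chi e_\xi\|_{\mathcal H_K}^2\lesssim\delta^d\langle\xi\rangle^{2s}$. This proves the first assertion. For the second, interpolate with one bump of width comparable to $r$ at each point. ∎

We will also use two classical inequalities.

- *The large sieve* [15]. If points $u_a\in\mathbb R/\mathbb Z$ are $r$-separated, then the sum of $|\sum_ac_ae^{2\pi\mathrm i\zeta u_a}|^2$ over any $M$ consecutive integers $\zeta$ is at most $(M+1/r)\sum_a|c_a|^2$.
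- *Hoeffding's variance bound* [16]. A U-statistic in $n$ i.i.d. variables, with symmetric kernel $F$ of fixed order $k$, has variance at most $C_k\sum_{a=1}^kn^{-a}\,\mathbf E\big[\mathbf E(F\mid x_1,\dots,x_a)^2\big]$.

## III. Regression with Small Agents

### A. The Model

Given the inputs, the labels are uncorrelated, with means $\eta(x_j)$ and a fixed variance $\sigma^2>0$. We consider two designs.

- In the *grid design*, $n=q^d$ and the inputs form the grid $(q^{-1}\mathbb Z/\mathbb Z)^d$.
- In the *random design*, the inputs are i.i.d. with a density $\rho$ bounded above and away from zero.

The ensemble may depend on the inputs and on $\rho$, but not on the labels. The number of agents is unrestricted. All agents that hold $x_j$ report the same value $z_j$, and we measure the error of these values. The best risk attainable with $k$ examples per agent is
$$\mathcal E(n,k)=\inf_{\text{ensembles with all }|S_i|\le k}\ \ \sup_{\|\eta\|_{\mathcal H_K}\le1}\ \mathbf E\,\frac1n\sum_{j=1}^n(z_j-\eta(x_j))^2.$$
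Identifying a function with its vector of values, the risk given the inputs is
$$\frac1n\|(I-A)\eta\|_2^2+\frac{\sigma^2}n\operatorname{tr}A^2.\tag{5}$$

### B. The Required Size of an Agent

Let $\beta=\min(\nu,k-1)$, and define
$$t=n^{2\beta/d}\times\begin{cases}1,&k-1<\nu,\\ 1/\log n,&k-1=\nu,\\ k,&k-1>\nu,\end{cases}\qquad
\Phi=\begin{cases}t^{-2d/(4\beta+d)},&4\beta>d,\\ t^{-1}(\log n)^{1/2},&4\beta=d,\ k-1\le\nu,\\ t^{-1}(\log n)^{3/2},&4\beta=d,\ k-1>\nu,\\ t^{-1},&4\beta<d.\end{cases}$$

**Theorem 1.** *For the grid design, uniformly in $1\le k\le n$,*
$$\mathcal E(n,k)\asymp n^{-2s/(2s+d)}+\Phi.$$
*The upper bound is attained with $O(n\log n)$ agents.*

The term $\Phi$ is the price of using small agents. Comparing it with the minimax rate answers our question.

**Corollary 1.** *For the grid design, $\mathcal E(n,k_n)=O(n^{-2s/(2s+d)})$ if and only if the following holds for all large $n$ and some $c>0$.*

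| Smoothness | Examples per agent |
|---|---|
| $s>d$ | $k_n\ge\lceil s/2\rceil+1$ |
| $s=d$ | $k_n\ge\lfloor d/2\rfloor+2$ |
| $3d/4<s<d$ | $k_n\ge c\,n^{(d-s)/(2s+d)}$ |
| $s=3d/4$ | $k_n\ge c\,n^{1/10}(\log n)^{3/2}$ |
| $d/2<s<3d/4$ | $k_n\ge c\,n^{(d^2+2sd-4s^2)/(d(2s+d))}$ |

*Proof.* We solve $\Phi\lesssim N/n$ for $k$. For bounded $k$ we have $\Phi\gtrsim n^{-4\beta/(4\beta+d)}$, so $2\beta\ge s$ is necessary. When $2\beta\ge s$, this estimate of $\Phi$ is sharp, except for a logarithmic factor if $k-1=\nu$. That factor matters only when $2\beta=s$. Since $2\nu-s=s-d$, the first two rows follow, and bounded $k$ is excluded when $s<d$. The other rows follow by substituting $\beta=\nu$ and $t=kn^{2\nu/d}$. ∎

Every threshold in the table is $o(N)$. The main dichotomy does not depend on the grid.

**Theorem 2.** *For the random design, $\mathcal E(n,k)\gtrsim n^{-2s/(2s+d)}+\Phi$ for all $k$. If $s\ge d$ and $k\ge1+\binom{\lfloor\nu\rfloor+d}{d}$, then $\mathcal E(n,k)\asymp n^{-2s/(2s+d)}$. Thus agents of bounded size attain the minimax rate if and only if $s\ge d$.*

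**Example.** On an equispaced circle with $s=2$, two examples per agent suffice, whereas averaging requires order $n^{1/5}$ [6]. On a planar grid, three suffice for the Matérn kernels with $\nu=1$ and $\nu=3/2$, and two do not. For the exponential kernel in the plane ($\nu=1/2$), the required number has order $n^{1/10}(\log n)^{3/2}$.

These gains come from overlap. If the $S_i$ are disjoint, each $z_j$ is a linear function of at most $k$ labels, and the risk is $\gtrsim1/k$ even for constant $\eta$.

### C. A Lower Bound for Every Ensemble

We prove the lower bounds of both theorems together. The idea is that a network which estimates a constant well must have small total weight. Lemmas 1 and 2 then limit how much noise it can remove.

*Step 1: Regular designs.* Let $V_R$ be the space of real trigonometric polynomials with frequencies in $B_R$, and let $(\phi_a)$ be an $L^2$-orthonormal basis of it. Let $G_R$ be the matrix with entries $n^{-1}\sum_j\phi_a(x_j)\phi_{a'}(x_j)$. Fix a dyadic $R_{\max}$ comparable to a sufficiently small multiple of $n^{1/d}$. Put $c_0=\frac12\inf\rho$, with $\rho\equiv1$ for the grid. Call the design *regular* if, for each dyadic $R\le R_{\max}$, at most $|B_R|/4$ eigenvalues of $G_R$ lie below $c_0$.

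The grid is regular because $G_R=I$. In the random design, $\mathbf EG_R\succeq2c_0I$. Since $\sum_a\phi_a^2\equiv|B_R|$, we also have $\mathbf E\|G_R-\mathbf EG_R\|_F^2\le|B_R|^2/n$. The number of eigenvalues below $c_0$ is at most $c_0^{-2}\|G_R-\mathbf EG_R\|_F^2$. By Markov's inequality, the condition fails at $R$ with probability $O(R^d/n)$. Summing over $R$, the design is regular with probability at least $1/2$.

From now on we fix a regular design and any ensemble with all $|S_i|\le k$. The targets used below do not depend on the design, so it suffices to bound (5).

*Step 2: The minimax term.* Take $R^d\asymp N$ and $\eta=cn^{-1/2}\sum_a\pm\phi_a$ with independent random signs. For small $c$, this function lies in the unit ball. The covariance matrix of its vector of values has the same nonzero eigenvalues as $c^2G_R$, so $\gtrsim N$ of them are $\gtrsim1$. Every unit vector $v$ satisfies
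$$\|(I-A)v\|_2^2+\|Av\|_2^2\ge1/2.\tag{6}$$
Applying (6) to the corresponding eigenvectors shows that the average of (5) over the signs is $\gtrsim N/n$.

*Step 3: The total weight.* Let $u=A\mathbf 1$, and define $\varepsilon>0$ by
$$n\varepsilon^2=\|\mathbf 1-u\|_2^2+\operatorname{tr}A^2.$$
The risk at the constant $\eta=\kappa_0^{1/2}$ is $\gtrsim\varepsilon^2$, so it remains to show that $\varepsilon^2\gtrsim\Phi$. By (6), $n\varepsilon^2\ge1/2$.

The set $Z=\{x_j:u_j<1/2\}$ has at most $4n\varepsilon^2$ elements. Call agent $i$ *active* if $S_i\not\subseteq Z$. An active agent has $\|u\|_{S_i}^2\ge1/(4K(0,0))$. Since $Lu=\mathbf 1-u$ and $\|u\|_2\le\sqrt n$,
$$\sum_{i\text{ active}}\lambda_i\lesssim u^TLu=u^T(\mathbf 1-u)\le n\varepsilon.\tag{7}$$
The other agents may have arbitrarily large weights, but they do not penalize vectors that vanish on $Z$.

*Step 4: The variance.* Put $h_R=n^{-1}\sum_{i\text{ active}}\lambda_ia_R(S_i)$. Let $\mathcal I$ be the set of dyadic $R\le R_{\max}$ with $R^d\ge C_1n\varepsilon^2$, where $C_1\ge16$ is chosen below. If $\mathcal I$ is empty, then $\varepsilon^2\gtrsim1\gtrsim\Phi$ and we are done.

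Let $R\in\mathcal I$. The quadratic form $\sum_{i\text{ active}}\lambda_i\|v\|^2_{S_i}$ on $V_R$ has trace $nh_R|B_R|$. Each of the following therefore holds on a subspace of $V_R$ of codimension at most $|B_R|/4$:
$$\sum_{i\text{ active}}\lambda_i\|v\|^2_{S_i}\le4nh_R\|v\|_{L^2}^2,\qquad \|v\|_2^2\ge c_0n\|v\|^2_{L^2},\qquad v|_Z=0.$$
The intersection of these subspaces embeds in $\mathbb R^n$, and on it $v^TLv\lesssim h_R\|v\|_2^2$. Hence $L$ has at least $|B_R|/4$ eigenvalues that are $O(h_R)$.

List the eigenvalues of $L$ in increasing order. As $R$ varies, the index ranges $(|B_R|/8,\lceil|B_R|/4\rceil]$ have bounded overlap. Consequently,
$$n\varepsilon^2\ge\operatorname{tr}A^2\gtrsim\sum_{R\in\mathcal I}\frac{R^d}{(1+h_R)^2},$$
with a constant independent of $C_1$. For large $C_1$, this forces $h_R\ge1$ throughout $\mathcal I$, and so
$$n\varepsilon^2\gtrsim\sum_{R\in\mathcal I}R^d/h_R^2.\tag{8}$$

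Now combine (7) with Lemma 1 if $k-1>\nu$, and with Lemma 2 otherwise. This gives
$$1\le h_R\lesssim\varepsilon t\,(R^d/n)^{2\beta/d}\qquad(R\in\mathcal I).\tag{9}$$
When $k-1=\nu$, we have used that $\log R\asymp\log n$ on $\mathcal I$. This holds because $1\le h_R\lesssim\varepsilon R^{2\nu}\le n^{-1/2}R^{2\nu+d/2}$.

*Step 5: The three regimes.*

If $4\beta>d$, take $R=\min\mathcal I$, so that $R^d\asymp n\varepsilon^2$. Then (9) gives $\varepsilon^{1+4\beta/d}\gtrsim1/t$.

If $4\beta<d$, keep only $R=R_{\max}$ in (8). Then (9) gives $\varepsilon^4\gtrsim t^{-2}$.

If $4\beta=d$, we may assume $\varepsilon^2\le n^{-1/4}$, since $\Phi\lesssim n^{-1/4}$. Then $|\mathcal I|\gtrsim\log n$. By (9), each term of (8) is $\gtrsim n/(\varepsilon t)^2$, so $\varepsilon^4\gtrsim t^{-2}\log n$. When $k-1>\nu$, Lemma 1 and (7) also give $\sum_{\mathcal I}h_RR^{-d/2}\lesssim k\varepsilon$. By convexity of $x\mapsto x^{-2}$, the right side of (8) is then $\gtrsim|\mathcal I|^3/(k\varepsilon)^2$, so $\varepsilon^4\gtrsim t^{-2}\log^3n$.

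In every case, $\varepsilon^2\gtrsim\Phi$. ∎

### D. Optimal Ensembles on the Grid

We now prove the upper bound of Theorem 1. Choose some subsets $S$ of the grid, called *shapes*, with weights $\theta_S$. Place an agent of weight $\theta_S$ at each of the $n$ translates of $S$. Then $L$ commutes with translations of the grid. For $\xi\in\Gamma=\mathbb Z^d\cap(-q/2,q/2]^d$, its eigenvalue at $e_\xi$ is
$$h(\xi)=\sum_S\theta_S\|e_\xi\|_S^2.$$
The discrete Fourier coefficient of $\eta$ at $\xi\in\Gamma$ is the sum of $\hat\eta(\xi')$ over $\xi'\equiv\xi\pmod q$. The sum of $\kappa_{\xi'}$ over this class is $\lesssim\langle\xi\rangle^{-2s}$. By Cauchy–Schwarz, (5) is therefore at most a constant times
$$\max_{\xi\in\Gamma}\frac{\min(1,h(\xi))^2}{\langle\xi\rangle^{2s}}+\frac1n\sum_{\xi\in\Gamma}\frac1{(1+h(\xi))^2}.\tag{10}$$
We call these the bias term and the variance term. The case $k=1$ is trivial, since then $\Phi=1$. Let $\mathbf u_1,\dots,\mathbf u_d$ be the coordinate vectors.

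*Case 1: $1\le k-1\le\nu$.* Use the $d$ shapes $q^{-1}\{0,\dots,\beta\}\mathbf u_a$ with a common weight $\theta$. Apply (2) and (3) to $T(\zeta)=(e^{2\pi\mathrm i\zeta_a/q}-1)^\beta$, where $|\xi_a|=|\xi|$. This gives $h(\xi)\gtrsim\theta t(|\xi|/q)^{2\beta}$. Hence the variance term is at most a constant times
$$\frac1n+\begin{cases}(\theta t)^{-d/(2\beta)},&4\beta>d,\\(\theta t)^{-2}\log n,&4\beta=d,\\(\theta t)^{-2},&4\beta<d.\end{cases}\tag{11}$$

If $2\beta\le s$, take $\theta=\Phi^{1/2}$. Lemma 2 gives $h(\xi)\lesssim\theta\langle\xi\rangle^s$, so the bias term is $O(\Phi)$. By the definition of $\Phi$, (11) equals $1/n+\Phi$.

If $2\beta>s$, then $4\beta>d$. Take $b=N^{-1/d}$ and $\theta=(bq)^{2\beta}/t$, so that (11) is $O(N/n)$. For $b\langle\xi\rangle\le1$, Lemma 2 gives
$$h(\xi)\lesssim(b\langle\xi\rangle)^{2\beta}\frac{\log n}{\log(1+\langle\xi\rangle)}\lesssim(b\langle\xi\rangle)^{2\beta}\Big(1+\log\frac1{b\langle\xi\rangle}\Big)\lesssim(b\langle\xi\rangle)^s.$$
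Thus $\min(1,h(\xi))\lesssim(b\langle\xi\rangle)^s$ for all $\xi$, and the bias term is $O(b^{2s})=O(N/n)$.

*Case 2: $k-1>\nu$.* Here we use agents at many scales. By the calculation in Corollary 1, $\Phi\lesssim N/n$ already holds for some $k=o(N)$ with $k-1>\nu$. Since $\mathcal E(n,k)$ is nonincreasing in $k$, we may assume that $k$ is at most this value. Put
$$\varepsilon^2=N/n+\Phi,\qquad b=(n\varepsilon^2)^{-1/d}.$$
Then $1/q\le b\le N^{-1/d}$ and $b^s\le\varepsilon$. Let $r$ range over the numbers $1/q,2/q,4/q,\dots$ that do not exceed $b$.

If $k\le\lceil s\rceil$, put $p=k-1$ and $g=1$. Otherwise put $p=\lceil s\rceil$, and let $g$ be the largest integer with $g^{d-1}(g+p)\le k$. In both cases $p>\nu$, $g^d\asymp k$, and $(g+p)b=o(1)$. The shapes are
$$S_{r,a}=r\big(\{0,\dots,g-1\}^d+\{0,\dots,p\}\mathbf u_a\big),\qquad a=1,\dots,d.$$
Each has at most $k$ points. We claim that
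$$\|e_\xi\|^2_{S_{r,a}}\gtrsim kr^{-2\nu}\qquad\text{whenever }\ \frac1{4r}<|\xi_a|\le\frac1{2r}.\tag{12}$$
To see this, apply (2) to
$$T(\zeta)=(e^{2\pi\mathrm ir\zeta_a}-1)^pF(\zeta-\xi),\qquad F(\zeta)=\sum_{w\in\{0,\dots,g-1\}^d}e_\zeta(rw).$$
Since $|T(\xi)|\ge g^d$, it suffices to show that $\|T\|_*^2\lesssim g^dr^{2\nu}$. For $g=1$, this is (3). Otherwise $p\ge s$, and so
$$\kappa_\zeta|T(\zeta)|^2\lesssim r^{2s}(1+r|\zeta|)^{-2s}|F(\zeta-\xi)|^2.$$
By the large sieve in each coordinate, the sum of $|F|^2$ over any lattice cube of side $\lceil1/r\rceil$ is $O((g/r)^d)$. Summing over cubes, and using $2s>d$, proves (12).

Give $S_{r,a}$ the weight
$$\theta_r=\min\Big\{\frac{(b/r)^sr^{2\nu}}k,\ \frac{\varepsilon\,r^{(4\nu-d)/3}}H\Big\},\qquad H=\sum_rr^{(4\nu-d)/3}.$$

For the bias, let $\Theta=\sum_r\theta_r$. Since $\sum_r\theta_rkr^d\le\sum_rb^sr^s\lesssim b^{2s}$, Lemma 3 gives
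$$h(\xi)\lesssim\Theta\langle\xi\rangle^{2\nu}+(b\langle\xi\rangle)^{2s}.$$
If $2\nu\le s$, we use $\Theta\le\varepsilon$. If $2\nu>s$, we use $\Theta\le\sum_rb^sr^{2\nu-s}\lesssim b^{2\nu}$. Either way, $\min(1,h(\xi))\lesssim(\varepsilon+b^s)\langle\xi\rangle^s$, so the bias term is $O(\varepsilon^2)$.

For the variance, the frequencies with $|\xi|\le1/(2b)$ contribute $O(b^{-d}/n)=O(\varepsilon^2)$. Every other $\xi\in\Gamma$ satisfies $1/(4r)<|\xi|\le1/(2r)$ for one of our scales. By (12), these frequencies contribute at most a constant times
$$\frac1n\sum_r\frac{r^{4\nu-d}}{k^2\theta_r^2}\le\frac1n\sum_rr^{-d}(r/b)^{2s}+\frac{H^3}{nk^2\varepsilon^2}.$$
The first term on the right is $O(\varepsilon^2)$. According as $4\nu>d$, $4\nu=d$ or $4\nu<d$, the quantity $H^3$ is $O(b^{4\nu-d})$, $O(\log^3n)$ or $O(q^{d-4\nu})$. The second term is then at most a constant times
$$t^{-2}\varepsilon^{-8\nu/d},\qquad t^{-2}\varepsilon^{-2}\log^3n,\qquad\text{or}\qquad t^{-2}\varepsilon^{-2},$$
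respectively. Each is at most $\varepsilon^2$ because $\varepsilon^2\ge\Phi$. There are $O(\log n)$ shapes, and Theorem 1 is proved. ∎

### E. Random Inputs

It remains to prove the upper bound of Theorem 2. Assume $s\ge d$, so that $2\nu\ge s\ge d$. The usual bias bound $\|(I-A)\eta\|_2^2\le\eta^TL\eta$ is too weak here. We will instead make the ensemble translation invariant on average, and show that $A$ damps the fluctuations.

*Step 1: The ensemble.* Let $\mathcal P$ be the space of polynomials of degree at most $\lfloor\nu\rfloor$. Put $D=\dim\mathcal P$ and $k=D+1$. Let $U_0=[-1,1]^d$. Choose small closed cubes $U_1,\dots,U_D$, disjoint from each other and from $U_0$, such that interpolation by $\mathcal P$ is uniquely solvable on any choice of one point from each. Small neighborhoods of one such configuration will do. By compactness, the associated Lagrange polynomials are uniformly bounded on $U_0$.

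Take a dyadic $b\asymp N^{-1/d}$, and put
$$M_r=(b/r)^{3d/4},\qquad\theta_r=M_rr^{2\nu}.$$
Let $r$ range over the dyadic numbers in $[r_*,b]$, where $r_*$ is dyadic and $M_{r_*}\asymp b^{-s}$. Note that $nr_*^d\asymp b^{-2s/3}$ is a positive power of $n$. For $\mathbf x=(x^0,\dots,x^D)\in\mathcal X^k$, define
$$W_r(\mathbf x)=\int_{\mathcal X}\prod_{a=0}^D\frac{\mathbf 1\{x^a\in u+rU_a\}}{\operatorname{vol}(rU_a)}\,du.$$
This is a translation invariant probability density. Under it, each coordinate is uniform, and any $a$ coordinates have joint density $O(r^{-d(a-1)})$.

For each $r$, and each ordered tuple $\mathbf x$ of $k$ distinct inputs with $W_r(\mathbf x)>0$, create an agent that holds $\mathbf x$ and has weight
$$\frac{\theta_r\,W_r(\mathbf x)}{(n-1)\cdots(n-D)\,\prod_a\rho(x^a)}.$$
Write $L=\sum_rL_r$ accordingly.

Let $\Omega$ be the event that every dyadic cube of side $c_1r_*$ contains at least half its expected number of inputs, where $c_1$ is a small dyadic constant. Chernoff's bound gives $\mathbf P(\Omega^c)\le1/n$. Since (5) is always $O(1)$, we may disregard $\Omega^c$. Two facts hold on $\Omega$ at every scale $r$.

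- Every translate of $rU_a$ contains $\gtrsim nr^d$ inputs.
- For every dyadic cube $Q$ of side $r$ and every $P\in\mathcal P$, we have $\sum_{x_j\in Q}P(x_j)^2\gtrsim nr^d\max_QP^2$. Indeed, $|P|$ is at least half its maximum on a subcube of fixed relative size.

*Step 2: The variance.* Let $\Pi_r$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that agree with a member of $\mathcal P$ on each dyadic cube of side $r$. These projections are nested and have rank $O(r^{-d})$. Put $\Pi_{2b}=0$.

Suppose that $x^a\in u+rU_a$ for all $a$, and let $P\in\mathcal P$ interpolate $v$ at $x^1,\dots,x^D$. The functional $v\mapsto v(x^0)-P(x^0)$ has bounded coefficients and annihilates $\mathcal P$. By Taylor's theorem, its exponential sum is $O(\min(1,r|\zeta|)^{\lfloor\nu\rfloor+1})$. Thus (2) and (3) give
$$\|v\|_{\mathbf x}^2\gtrsim r^{-2\nu}\,(v(x^0)-P(x^0))^2.$$

If $u$ lies in a dyadic cube $Q$ of side $r$, then $Q\subseteq u+rU_0$. On $\Omega$, there are $\gtrsim(nr^d)^D$ choices of the inputs $x^1,\dots,x^D$. For each choice, the sum of $(v(x^0)-P(x^0))^2$ over inputs $x^0\in Q$ is at least the squared norm of $(I-\Pi_r)v$ on $Q$. Integrating over $u$, we obtain
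$$v^TL_rv\gtrsim\frac{\theta_r}{n^Dr^{dk}}\cdot r^d\,(nr^d)^D\,r^{-2\nu}\,\|(I-\Pi_r)v\|_2^2=M_r\|(I-\Pi_r)v\|_2^2.$$
Summing over $r$ and inverting gives, on $\Omega$,
$$A\preceq C\Big[\sum_rM_r^{-1}(\Pi_r-\Pi_{2r})+M_{r_*}^{-1}(I-\Pi_{r_*})\Big].\tag{13}$$
By monotonicity of eigenvalues,
$$\operatorname{tr}A^2\lesssim\sum_rr^{-d}M_r^{-2}+nb^{2s}\lesssim N.$$

*Step 3: The mean part of the bias.* We have $(I-A)\eta=\sum_rAL_r\eta$. Define
$$(J_rf)(x)=\sum_{a=0}^D\int W_r(\mathbf x)\,(K_{\mathbf x}^{-1}f)_a\Big|_{x^a=x}\ \prod_{a'\ne a}dx^{a'}.$$
The conditional mean of $(L_r\eta)_j$ given $x_j$ is $\mu_r(x_j)$, where $\mu_r=\theta_r(J_r\eta)/\rho$. Write $L_r\eta=\mu_r+w_r$.

The operator $J_r$ is bounded in the uniform norm and commutes with translations. Its eigenvalue at $e_\xi$ is $\int W_r(\mathbf x)\|e_\xi\|_{\mathbf x}^2\,d\mathbf x$. By the two parts of Lemma 3, this is $O(\min(\langle\xi\rangle,1/r)^{2\nu})$. Since $2\nu\ge s>3d/4$, the eigenvalue of $\sum_r\theta_rJ_r$ is at most a constant times
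$$\sum_rM_r\min(r\langle\xi\rangle,1)^{2\nu}\le\sum_rM_r(r\langle\xi\rangle)^s\lesssim(b\langle\xi\rangle)^s.$$
Parseval's identity now gives $\mathbf E\|A\sum_r\mu_r\|_2^2\le\mathbf E\|\sum_r\mu_r\|_2^2\lesssim nb^{2s}\asymp N$.

*Step 4: The fluctuations.* On the support of $W_r$, Lemma 3 gives
$$\|K_{\mathbf x}^{-1}\eta\|_2\le\|K_{\mathbf x}^{-1}\|^{1/2}\|\eta\|_{\mathbf x}\lesssim r^{-\nu}.$$
Given $x_j$, the entry $(L_r\eta)_j$ is a U-statistic of order $D$ in the other inputs. By the bounds on the marginals of $W_r$, the $a$th second moment in Hoeffding's bound is $O(\theta_r^2r^{-2\nu}r^{-da})$. Since $nr^d\ge1$, the conditional variance is $O(\theta_r^2r^{-2\nu}/(nr^d))$. Hence
$$\mathbf E\|w_r\|_2^2\lesssim\theta_r^2r^{-2\nu}r^{-d}.\tag{14}$$

Next let $Q$ be a dyadic cube of side $\ell\in[r,b]$, and let $\phi$ be a function supported on $Q$ with $|\phi|\le1$. Then $\sum_j\phi(x_j)(L_r\eta)_j$ is $n\theta_r$ times a U-statistic of order $k$. Before symmetrization, its kernel is $O(r^{-\nu}W_r)$ and vanishes unless all arguments lie in a fixed dilate of $Q$. The $a$th second moment is therefore $O(r^{-2\nu}\ell^dr^{-d(a-1)})$, and the sum has variance $O(n\theta_r^2r^{-2\nu}\ell^d)$.

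The sum $\sum_j\phi(x_j)\mu_r(x_j)$ has the same mean. It obeys the same variance bound, because $|\mu_r|\lesssim\theta_rr^{-\nu}$. Thus
$$\mathbf E\Big(\sum_j\phi(x_j)\,w_{r,j}\Big)^2\lesssim n\theta_r^2r^{-2\nu}\ell^d.$$
Apply this to the monomials rescaled to $Q$, whose Gram matrix is $\succeq cn\ell^dI$ on $\Omega$. Summing over the $\ell^{-d}$ cubes gives
$$\mathbf E\,\mathbf 1_\Omega\|\Pi_\ell w_r\|_2^2\lesssim\theta_r^2r^{-2\nu}\ell^{-d}.\tag{15}$$

By (13), on $\Omega$ we have $A^2\preceq A\preceq C\big[\sum_{\ell\ge r}M_\ell^{-1}\Pi_\ell+M_r^{-1}I\big]$. The terms $\ell^{-d}/M_\ell$ decrease geometrically in $\ell$. Therefore (14) and (15) give
$$\mathbf E\,\mathbf 1_\Omega\|Aw_r\|_2^2\lesssim\frac{\theta_r^2r^{-2\nu-d}}{M_r}=M_rr^{2\nu-d}\le M_rb^{2\nu-d}.$$
Finally, Minkowski's inequality and $2\nu\ge s$ yield
$$\mathbf E\,\mathbf 1_\Omega\Big\|\sum_rAw_r\Big\|_2^2\lesssim M_{r_*}b^{2\nu-d}\asymp b^{2\nu-s-d}\le b^{-d}\asymp N.$$
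Together with Steps 2 and 3, this shows that (5) has expectation $O(N/n)$. Theorem 2 is proved. ∎

## IV. Discussion

The same arguments cover smoother kernels. Suppose that the $\kappa_\xi$ are positive and decay faster than every power, as for the periodized Gaussian kernel, and fix $k$. Inequality (4) with $R=1$ still gives $\|e_\xi\|_S^2\lesssim\langle\xi\rangle^{2(k-1)}$. Steps 3–5 of Section III-C and Case 1 of Section III-D then apply with $s$ taken large. On the grid, they give $\mathcal E(n,k)\asymp\Phi$ with $\beta=k-1$ and $t=n^{2\beta/d}$. When $4(k-1)>d$, this rate is $n^{-4(k-1)/(4(k-1)+d)}$.

We have measured error at the training inputs. On the grid, the upper bounds extend to all of $\mathcal X$: the trigonometric interpolant of $\mathbf z$ has squared $L^2$ risk at most twice the in-sample risk plus $O(n^{-2s/d})$. We make no claim that an individual agent's function is accurate far from its own inputs.

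The lower bounds concern the estimator (1), and they use the fact that every agent penalizes constants. They do not apply to all distributed protocols. The upper bounds use periodicity and the freedom to design the ensemble, and they describe the limit of the algorithm without bounding the number of cycles.

For random inputs, our construction uses the density $\rho$ and polynomially many agents. In that design we have not determined the least sufficient constant $k$ when $s\ge d$, nor proved a matching upper bound when $s<d$. These questions, and the effect of a boundary, remain open.
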